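# Variable Selection Can Be Worse Than No Selection for Linear Regression Imputation in Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing survey values are often replaced by predictions from a linear regression whose covariates are chosen from the data. Among the correct imputation models, the true model gives the smallest asymptotic variance and the full model the largest. We ask whether a criterion that selects only correct models, as AIC does asymptotically, stays within this range. It does for nested candidates and for orthogonal covariates, but not in general. With $q$ irrelevant covariates, the worst-case excess variance of all-subsets AIC is of exact order $q$ times that of the full model. This occurs at a fixed parameter value, with no omitted variable, with response probabilities of at least $1/3$, and with a condition number bounded in $q$. The coverage of the usual confidence interval then tends to zero as $q$ grows. When $q$ is proportional to the sample size, AIC can make the imputed estimator inconsistent although every candidate estimator is unbiased and root-$n$ consistent. For a general penalty $\lambda\ge2$, we bound the worst case above and below to within a factor of order $\lambda$. In particular, BIC can lose the root-$n$ rate once $q$ exceeds $\sqrt n$ by more than a logarithmic factor.

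## 1. Introduction

Item nonresponse in surveys is commonly treated by linear regression imputation. The list of available covariates is often long, and the imputer can either keep all of them or let a selection criterion discard some. The usual reason for selecting is efficiency, since an irrelevant covariate removes no bias and may add variance.

An, Dagdoug and Haziza (2026) made this reasoning precise. Call a model correct if it contains every relevant covariate. Their Proposition 3 shows that, under equal probability sampling, the asymptotic variance of the imputed mean is nondecreasing over the correct models. It is therefore smallest for the true model and largest for the full model. They show that a consistent criterion attains the lower end of this range. They also use the monotonicity to explain the lower efficiency of AIC, which selects a correct but often overfitted model. In their simulations with a simple random sample of size 500, the mean squared error relative to complete data is 142.2% for the true model, 146.8% for AIC and 153.2% for the full model.

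This suggests a question that they do not raise. *Is the upper end of the range still a bound after selection?* In other words, if every covariate that the criterion may discard has a coefficient of exactly zero, can discarding some of them be worse than keeping them all?

The limit law of an estimator after selection is known in the i.i.d. setting (Pötscher, 1991; Hjort and Claeskens, 2003; Charkhi and Claeskens, 2018). The best-known failures of such estimators come from small nonzero coefficients and the resulting omitted-variable bias (Leeb and Pötscher, 2005; Kabaila and Leeb, 2006). Janson, Fithian and Hastie (2015) show that a best-subset fit can be much more variable than the full fit, in examples where the true mean lies outside the candidate models. Neither mechanism is available here.

When omitted-variable bias plays no role, the reported effects of AIC are moderate. Hong, Kuffner and Martin (2018) find a coverage of about 86% after overfitting. Leeb, Pötscher and Ewald (2015) find mild undercoverage of a model-dependent target in the scenarios they study. The closest result to ours is due to Berk et al. (2013); see also Bachoc, Leeb and Pötscher (2019). They exhibit designs with $p$ covariates in which a standardized error can reach order $\sqrt p$. Their selection rule, however, deliberately maximizes the statistic being reported. AIC does not know which quantity will be reported, and in our problem it does not even see the nonrespondents. To our knowledge, the worst case for AIC at zero coefficients has not been determined.

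Our contributions are the following. We define an inflation factor that equals $0$ for the true model and $1$ for the full model. We show that it is at most $1$ for nested or orthogonal candidates, and that its worst case for all-subsets AIC is of exact order $q$. For a penalty $\lambda$ per covariate, the worst case is $qe^{-\lambda/2}$ up to a factor $\lambda^{\pm1/2}$, once this quantity is large enough. It follows that AIC requires a critical value of order $\sqrt q$, the same order as an arbitrary selection rule, even for pointwise coverage. Finally, we prove finite-sample versions of both bounds, which give the inconsistency of AIC and the threshold for BIC.

Section 2 describes the framework. Section 3 treats a fixed number of covariates and Section 4 a growing number. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The setup

Let $U=\{1,\dots,N\}$ be a finite population, and let $\mu=N^{-1}\sum_{k\in U}y_k$ be the parameter of interest. Unit $k$ has covariates $\mathbf x_k\in\mathbb R^p$ and a response indicator $r_k$. The following assumptions hold throughout.

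- **(S1)** The vectors $(\mathbf x_k,y_k,r_k)$ are independent copies of $(\mathbf x,y,r)$, whose law is called the superpopulation. The vector $\mathbf x$ has a density and finite second moments. Moreover, $y=\beta_0+\mathbf x^\top\boldsymbol\beta+\epsilon$, with $\mathbb E[\epsilon\mid\mathbf x]=0$ and $\mathbb E[\epsilon^2\mid\mathbf x]=\sigma^2>0$.
- **(S2)** We have $\mathbb P(r=1\mid\mathbf x,y)=p(\mathbf x)$, and $p(\mathbf x)$ is bounded away from zero.
- **(D1)** The sample $S$ is a simple random sample without replacement of size $n$, independent of the population values. In limits, $n/N\to\pi\in(0,1)$.

The respondents and nonrespondents in $S$ form the sets $S_r$ and $S_m$, of sizes $n_r$ and $n_m$. A model is a subset $\alpha$ of the full model $\alpha_F=\{1,\dots,p\}$, and an intercept is always fitted. The true model $\alpha^\star$ is the support of $\boldsymbol\beta$, and $\alpha$ is correct if $\alpha\supseteq\alpha^\star$. The number of irrelevant covariates is $q=p-|\alpha^\star|\ge1$.

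Let $\widehat y_{k,\alpha}$ and $\mathrm{RSS}(\alpha)$ be the predictions and the residual sum of squares of the least-squares fit of model $\alpha$ on $S_r$. The imputed estimator is
$$
\widehat\mu_\alpha=\frac1n\Big(\sum_{k\in S_r}y_k+\sum_{k\in S_m}\widehat y_{k,\alpha}\Big).
$$
The selected model $\widehat\alpha$ minimizes
$$
\mathcal C_\lambda(\alpha)=n_r\log\mathrm{RSS}(\alpha)+\lambda|\alpha|,\qquad\lambda\ge2,
$$
over a family $\mathcal A$ that contains $\alpha^\star$. Unless stated otherwise, $\mathcal A$ consists of all subsets. AIC corresponds to $\lambda=2$ and BIC to $\lambda=\log n_r$.

### 2.2. Additional notation

The symbols $\mathbb E_m$ and $\mathbb P_m$ refer to the errors, given the covariates, the sample and the response indicators. The imputation loss of An, Dagdoug and Haziza (2026) is $\mathcal L_n(\alpha)=\mathbb E_m(\widehat\mu_\alpha-\widehat\mu_\pi)^2$, where $\widehat\mu_\pi$ is the complete-data sample mean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We put
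$$
\nu=q\,\lambda^{-1/2}e^{-\lambda/2}.
$$
Up to constants, $\nu$ equals $q\,\mathbb P(\chi_1^2>\lambda)$, the expected number of irrelevant covariates that would be retained if each were tested alone.

Let $A$ be a matrix with $q$ columns, and let $Z$ be a standard normal vector with one entry per row of $A$. We write $P_J$ for the orthogonal projection onto the span of the columns indexed by $J$, and
$$
H_{A,\lambda}(\theta)=\|Z-A\theta\|^2+\lambda\|\theta\|_0,
$$
where $\|\theta\|_0$ counts the nonzero entries of $\theta$. Minimizing $H_{A,\lambda}$ is equivalent to maximizing $\|P_JZ\|^2-\lambda|J|$ over $J$ and setting $A\theta=P_JZ$.

## 3. The cost of selection with a fixed number of covariates

### 3.1. An inflation factor

Equip functions of $\mathbf x$ with the inner product $\langle f_1,f_2\rangle=\mathbb E[p(\mathbf x)f_1(\mathbf x)f_2(\mathbf x)]$. Let $\Pi_\alpha$ be the projection onto the span of $1$ and the covariates in $\alpha$. Let $h(\mathbf x)=\{1-p(\mathbf x)\}/p(\mathbf x)$ be the odds of nonresponse. The nondecreasing function $M$ of An, Dagdoug and Haziza (2026) is $M(\alpha)=\|\Pi_\alpha h\|^2$. For a correct model, put
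$$
V(\alpha)=(1-\pi)\,\mathbb V(\mathbf x^\top\boldsymbol\beta)+\sigma^2\{2-\mathbb E\,p(\mathbf x)-\pi+M(\alpha)\}.
$$

Let $\boldsymbol\psi=(\psi_1,\dots,\psi_q)^\top$ be an orthonormal basis of the span of the residuals $x_j-\Pi_{\alpha^\star}x_j$, $j\notin\alpha^\star$. Define
$$
A=\big(\langle\psi_i,x_j\rangle\big)_{i\le q,\ j\notin\alpha^\star},\qquad
\mathbf g=\big(\langle\psi_i,h\rangle\big)_{i\le q},\qquad
\mathbf a=\mathbf g/\|\mathbf g\|. \tag{1}
$$
If $\mathbf g=0$, let $\mathbf a$ be any unit vector. The invertible matrix $A$ describes the correlations among the irrelevant covariates. The vector $\mathbf a$ is the direction in which nonrespondents differ from respondents.

**Theorem 1.** *Fix the superpopulation and $\lambda$. For every correct $\alpha$, $\sqrt n(\widehat\mu_\alpha-\mu)$ converges in law to $\mathcal N(0,V(\alpha))$. Moreover,*
$$
\sqrt n(\widehat\mu_{\widehat\alpha}-\mu)\xrightarrow{\ \mathcal L\ }\sqrt{V(\alpha^\star)}\,Z_0+\sqrt{V(\alpha_F)-V(\alpha^\star)}\;\mathbf a^\top P_{\widehat J}Z .
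$$
*Here $Z_0$ is standard normal and independent of $Z$, and $\widehat J$ maximizes $\|P_JZ\|^2-\lambda|J|$ subject to $\alpha^\star\cup J\in\mathcal A$. The limit has mean zero and variance*
$$
V_{\rm sel}=V(\alpha^\star)+\mathcal I\,\{V(\alpha_F)-V(\alpha^\star)\},\qquad\mathcal I=\mathbb E(\mathbf a^\top P_{\widehat J}Z)^2 .
$$

*Proof.* See Appendix B.1.

Theorem 1 is the survey version of the known i.i.d. limit law, and serves to define the *inflation factor* $\mathcal I$. For a fixed correct model, the corresponding quantity is $\|P_J\mathbf a\|^2\le1$. Our question is whether $\mathcal I\le1$.

**Proposition 1.** *(i) If $\mathcal A$ is nested, or if the columns of $A$ are orthogonal, then $\mathcal I\le1$. (ii) If $\mathcal A$ is a union of $w$ nested families, then $\mathcal I\le2+2\log(2w)$.*

*Proof.* See Appendix B.2.

The simulations quoted in the introduction use nested candidates, so part (i) accounts for the ordering observed there. Part (ii) shows that an inflation of order $q$ requires a search over exponentially many models.

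### 3.2. The worst case under all-subsets selection

The core of the paper is the following statement about pure Gaussian noise.

**Proposition 2.** *There are absolute constants $c_0,C>0$ with the following property. If $\lambda\ge2$ and $\nu\ge C\lambda$, there exist a $D\times q$ matrix $A_0$ of rank $q$, with $D\le2q$, and a unit vector $\mathbf a_0\in\mathbb R^D$ such that, with probability at least $1-C\lambda/\nu$, every $\theta\in\mathbb R^q$ satisfies*
$$
(\mathbf a_0^\top A_0\theta)^2\le c_0\nu\quad\Longrightarrow\quad H_{A_0,\lambda}(\theta)\ge\min H_{A_0,\lambda}+c_0\nu .
$$
*The condition number of $A_0$ is bounded by a function of $\lambda$ alone.*

*Proof.* See Appendix B.3.

The data have a component of order one in the direction $\mathbf a_0$. Yet the selected fit, and every fit that nearly minimizes the criterion, has a component of order at least $\sqrt\nu$ in that direction.

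**Theorem 2.** *Let $\Lambda(q,\lambda)$ be the supremum of $\mathcal I$ over all superpopulations with $q$ irrelevant covariates.*

*(i) We have $\Lambda(q,\lambda)\le\min\{q,\ 4+36\lambda\nu\}$.*

*(ii) If $\nu\ge C\lambda$, then $\Lambda(q,\lambda)\ge c\nu$. More precisely, there is a superpopulation $\mathsf P_{q,\lambda}$ with $p=q$ covariates and the following properties.*

- *(a) The variable $y\sim\mathcal N(0,\sigma^2)$ is independent of $(\mathbf x,r)$, so every model is correct. The covariates are bounded, and $p(\mathbf x)\ge1/3$. The condition number of the covariance matrix of $\mathbf x$ is bounded by a function of $\lambda$ alone.*
- *(b) Every model satisfies $2-\pi\le V(\alpha)/\sigma^2\le2-\pi+1/6$.*
- *(c) The selected estimator satisfies $\mathcal I\ge c\nu$ and $V_{\rm sel}\ge c\nu\sigma^2$.*

*In particular, AIC satisfies $cq\le\Lambda(q,2)\le q$ for all $q\ge C$.*

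*Proof.* See Appendix B.4.

Under $\mathsf P_{q,2}$, the asymptotic variances of all $2^q$ models are within a factor $7/6$ of each other. Choosing among them by AIC multiplies the variance by a factor of order $q$. The absence of relevant covariates is inessential: appending relevant covariates that are independent of $(\mathbf x,r,\epsilon)$ leaves (1) unchanged.

The mechanism can be described informally. The covariates are repeated measurements, some coarse and some precise, of $B$ latent factors whose total is nearly constant. The response probability depends on that total.

Some errors of the coarse measurements are correlated with $y$ by chance. To exploit them, AIC needs another measurement of the same factor to cancel it, and a precise one does this best. Hence one precise measurement per factor is worth its penalty, whichever one is chosen. The sum of the chosen precise measurements is a regressor made of the total and of $B$ measurement errors. AIC makes its $B$ choices so that these errors are all correlated with $y$ in the same direction, and the regressor acquires a $t$-statistic of order $\sqrt B$.

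Since the total differs between respondents and nonrespondents, this spurious effect passes into the imputed values. Both directions are equally likely, so the result is variance and not bias. The coherent addition of many small noise terms also underlies the example of Berk et al. (2013). What is new here is a design in which the criterion itself performs the alignment.

**Remark 1.** Theorem 2 locates the penalty needed to keep the inflation bounded. As $q\to\infty$, $\Lambda(q,\lambda)$ stays bounded if $\lambda\ge2\log q+\log\log q$, and it diverges if $\lambda\le2\log q-4\log\log q$. The leading term is the penalty that Foster and George (1994) obtained for prediction risk. The benchmark here is different, being the full model for a single linear functional.

### 3.3. Confidence intervals

Let $\widehat V(\alpha)$ be any variance estimator such that $n\widehat V(\alpha)\to V(\alpha)$ in probability for each correct $\alpha$. As in Algorithm 1 of An, Dagdoug and Haziza (2026), but with AIC in place of a consistent criterion, consider
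$$
\mathrm{CI}(t)=\Big[\widehat\mu_{\widehat\alpha}-t\sqrt{\widehat V(\widehat\alpha)},\ \widehat\mu_{\widehat\alpha}+t\sqrt{\widehat V(\widehat\alpha)}\Big].
$$

**Corollary 1.** *Let $\lambda=2$ and $q\ge C$. Under $\mathsf P_{q,2}$,*
$$
\limsup_{n\to\infty}\mathbb P\{\mu\in\mathrm{CI}(t)\}\le C/q\qquad\text{for all }0<t\le c\sqrt q .
$$
*Conversely, for every superpopulation and every $t>0$, $\liminf_n\mathbb P\{\mu\in\mathrm{CI}(t)\}\ge\mathbb P(\chi^2_{q+1}\le t^2)$.*

*Proof.* See Appendix B.5.

The second statement is Scheffé's bound. The first shows that its order $\sqrt q$ cannot be improved for AIC, at any confidence level.

## 4. A growing number of covariates

In Section 3 the sample size grows first. The next theorem is nonasymptotic, so $q$ and $\lambda$ may depend on $n$.

**Theorem 3.** *(i) Suppose that $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(\mathbf x,r)$ and that the respondent design matrix, including the intercept, has full column rank. Let $t\ge1$ and $n_r\ge64\lambda^2(p+t)$. With $\mathbb P_m$-probability at least $1-3e^{-t}$, either $\widehat\alpha$ omits a relevant covariate or*
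$$
(\widehat\mu_{\widehat\alpha}-\widehat\mu_{\alpha^\star})^2\le(36\lambda\nu+20t)\,\{\mathcal L_n(\alpha_F)-\mathcal L_n(\alpha^\star)\}.
$$

*(ii) Let $\nu\ge C\lambda$ and $N\ge n\ge C\lambda^4q$. Under $\mathsf P_{q,\lambda}$, with probability at least $1-C\lambda/\nu$,*
$$
\mathcal L_n(\alpha)\le\mathbb E_m(\widehat\mu_\alpha-\mu)^2\le\frac{3\sigma^2}n\quad\text{for every model }\alpha,
\qquad\text{but}\qquad
(\widehat\mu_{\widehat\alpha}-\mu)^2\ge\frac{c\,\nu\sigma^2}n .
$$
*If $\lambda=\log(n/2)$, the same holds when $\widehat\alpha$ is selected by BIC.*

*Proof.* See Appendix B.6.

Taking $\lambda=2$ and $\lambda=\log(n/2)$ in part (ii) gives the following.

**Corollary 2.** *There are sequences of superpopulations in which every model is correct, every $\widehat\mu_\alpha$ is unbiased, $\max_\alpha\mathbb E_m(\widehat\mu_\alpha-\mu)^2=O_{\mathbb P}(1/n)$, and the following statements hold with probability tending to one.*

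*(i) For AIC with $q=\lfloor cn\rfloor$, we have $|\widehat\mu_{\widehat\alpha}-\mu|\ge c\sigma$. The imputed estimator is inconsistent.*

*(ii) For BIC with $q=\lfloor n^\gamma\rfloor$ and $1/2<\gamma<1$, we have*
$$
|\widehat\mu_{\widehat\alpha}-\mu|\ge c\,\sigma\,n^{(2\gamma-3)/4}(\log n)^{-1/4}.
$$

Both statements are essentially sharp. Consider the setting of Theorem 3(i), with $n_r$ of order $n$ and $\mathcal L_n(\alpha_F)=O_{\mathbb P}(1/n)$, and suppose that no relevant covariate is dropped. For AIC, $\widehat\mu_{\widehat\alpha}-\widehat\mu_{\alpha^\star}\to0$ in probability whenever $p=o(n)$. For BIC with $p\le n^\gamma$ and $\gamma<1$,
$$
\widehat\mu_{\widehat\alpha}-\widehat\mu_{\alpha^\star}=O_{\mathbb P}\big(n^{-1/2}+n^{(2\gamma-3)/4}(\log n)^{1/4}\big).
$$
Hence the threshold $\gamma=1/2$ and the exponent $(2\gamma-3)/4$ are exact.

Corollary 2 also limits the use of the loss $\mathcal L_n$. In case (i), $\mathcal L_n(\widehat\alpha)\le3\sigma^2/n$ with probability tending to one, although $\widehat\mu_{\widehat\alpha}$ is inconsistent. Selecting a model with a small loss therefore does not guarantee a small error.

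## 5. Final remarks

The ordering of correct imputation models by variance does not survive selection. All-subsets AIC can be worse than every model that it compares, by a factor proportional to the number of irrelevant covariates. Two precautions rule this out. One is to order the covariates before looking at $y$ and to compare only nested models. The other is to use a penalty of at least $2\log p+\log\log p$, which keeps the inflation bounded. Neither precaution addresses the separate problem of small nonzero coefficients. Our results do not conflict with the oracle property of consistent criteria for fixed $p$.

These are worst-case results, and the constants in the construction are poor. The condition number, though bounded in $q$, is very large, and we do not claim that the effect is visible in typical surveys. It remains open how close to orthogonal a design can be while still having $\mathcal I>1$. For a growing penalty, our upper and lower bounds differ by a factor of order $\lambda$. We have not treated stepwise searches, $K$-fold cross-validation or unequal probability sampling.

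## Appendix A. Additional notation

We write $t_+=\max(t,0)$, and $\|\cdot\|_{op}$ for the operator norm. For any matrix $A$ with $q$ columns, let
$$
G(A)=\max_\theta\big\{2Z^\top A\theta-\|A\theta\|^2-(\lambda-\tfrac12)\|\theta\|_0\big\}
=\max_J\big\{\|P_JZ\|^2-(\lambda-\tfrac12)|J|\big\}\ge0 .
$$
Lemmas 1–3 are stated and proved in Appendix C.

## Appendix B. Proof of main results

### B.1. Proof of Theorem 1

By (D1), we may take $S=\{1,\dots,n\}$. Let $f(\mathbf x)=\beta_0+\mathbf x^\top\boldsymbol\beta$ and $\tilde{\mathbf x}_\alpha=(1,\mathbf x_\alpha^\top)^\top$. For a correct $\alpha$,
$$
\widehat\mu_\alpha=\frac1n\sum_{k\in S}\big\{f(\mathbf x_k)+r_k(1+\widehat{\mathbf c}_\alpha^\top\tilde{\mathbf x}_{k,\alpha})\epsilon_k\big\},\qquad
\widehat{\mathbf c}_\alpha=\Big(\sum_{k\in S_r}\tilde{\mathbf x}_{k,\alpha}\tilde{\mathbf x}_{k,\alpha}^\top\Big)^{-1}\sum_{k\in S_m}\tilde{\mathbf x}_{k,\alpha}.
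$$
By the law of large numbers, $\widehat{\mathbf c}_\alpha$ converges to the coefficient vector of $\Pi_\alpha h$. For $\alpha=\alpha^\star\cup J$, we have $\Pi_\alpha h=\Pi_{\alpha^\star}h+(P_J\mathbf g)^\top\boldsymbol\psi$. Hence $V(\alpha)=V(\alpha^\star)+\sigma^2\|P_J\mathbf g\|^2$ and
$$
\sqrt n(\widehat\mu_\alpha-\mu)=F_n+\sigma\,\mathbf g^\top P_JZ_n+o_{\mathbb P}(1), \tag{2}
$$
where, with $\phi=f(\mathbf x)-\mathbb Ey+r\{1+\Pi_{\alpha^\star}h(\mathbf x)\}\epsilon$,
$$
F_n=\frac1{\sqrt n}\sum_{k\in S}\phi_k-\frac{\sqrt n}N\sum_{k\in U}(y_k-\mathbb Ey),\qquad
Z_n=\frac1{\sigma\sqrt n}\sum_{k\in S}r_k\epsilon_k\boldsymbol\psi(\mathbf x_k).
$$
Since $\langle1,\Pi_{\alpha^\star}h\rangle=1-\mathbb E\,p(\mathbf x)$, we obtain
$$
\mathbb V(\phi)=\mathbb V(f(\mathbf x))+\sigma^2\{2-\mathbb E\,p(\mathbf x)+M(\alpha^\star)\},\qquad
\mathrm{Cov}(\phi,y)=\mathbb V(y)=\mathbb V(f(\mathbf x))+\sigma^2 .
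$$
Thus $\mathbb V(F_n)\to V(\alpha^\star)$. The vector $Z_n$ has identity covariance. It is uncorrelated with $F_n$, because $\boldsymbol\psi$ is orthogonal to $1$ and to $\Pi_{\alpha^\star}h$. The central limit theorem, applied separately to $S$ and $U\setminus S$, gives $(F_n,Z_n)\to(\sqrt{V(\alpha^\star)}Z_0,Z)$ in law. This proves the first claim.

For any model,
$$
\mathrm{RSS}(\alpha)/n_r\to\sigma^2+\|f-\Pi_\alpha f\|^2/\mathbb E\,p(\mathbf x)
$$
in probability. The limit exceeds $\sigma^2$ exactly when $\alpha$ is not correct, so $\widehat\alpha$ is correct with probability tending to one.

For $\alpha=\alpha^\star\cup J$, write the least-squares fit in an orthonormal basis that extends one of the true model. The empirical Gram matrix converges to the identity, which gives $\mathrm{RSS}(\alpha^\star)-\mathrm{RSS}(\alpha)=\sigma^2\|P_JZ_n\|^2+o_{\mathbb P}(1)$. Therefore
$$
\mathcal C_\lambda(\alpha^\star)-\mathcal C_\lambda(\alpha)=\|P_JZ_n\|^2-\lambda|J|+o_{\mathbb P}(1).
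$$
The limiting criteria of two distinct sets $J$ differ by a nonzero polynomial in $Z$, so $\widehat J$ is almost surely unique. The continuous mapping theorem and (2) give the limit law. Finally, $\widehat J(-Z)=\widehat J(Z)$, so $\mathbf a^\top P_{\widehat J}Z$ is symmetric. It is bounded by $\|Z\|$, and the mean and variance follow. ∎

### B.2. Proof of Proposition 1

(i) In both cases there is an orthonormal basis in which every admissible $P_J$ is a coordinate projection. The set $\widehat K$ of coordinates kept by $P_{\widehat J}$ then depends only on $(Z_1^2,\dots,Z_q^2)$. Given these squares, the signs are independent and symmetric. Hence
$$
\mathcal I=\sum_ia_i^2\,\mathbb E\big[Z_i^2\,\mathbb 1\{i\in\widehat K\}\big]\le1.
$$

(ii) Along a nested family, $\mathbf a^\top P_JZ$ is a Gaussian martingale with variance at most one. Doob's inequality for its exponential and a union bound give $\mathbb P\{\max_J(\mathbf a^\top P_JZ)^2>u\}\le2we^{-u/2}$. Integrating $\min(1,2we^{-u/2})$ over $u>0$ gives the result. ∎

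### B.3. Proof of Proposition 2

**Step 1. The design.** Take $c_1$, $d_2$ and $m$ from Lemma 3. Put
$$
\kappa=\frac{c_1}{18},\qquad R=\Big\lceil\frac2\kappa\Big\rceil,\qquad p_0=\mathbb P(\chi_1^2\ge\lambda+1),\qquad
d_1=\Big\lceil\frac{2\lambda}{\kappa p_0}\Big\rceil,\qquad d=d_1+d_2,\qquad B=\Big\lfloor\frac qd\Big\rfloor .
$$
The constants $\kappa<1$ and $R$ are absolute. By Mills' ratio, $p_0\ge c\lambda^{-1/2}e^{-\lambda/2}$, so $d\le C\lambda^{3/2}e^{\lambda/2}$. If the constant in the hypothesis $\nu\ge C\lambda$ is large enough, then
$$
B\ge c\nu/\lambda\qquad\text{and}\qquad B\ge16/\kappa. \tag{3}
$$

There are $B$ groups of $d$ columns. In each group, the columns $i\le d_1$ are called *coarse* and the other $d_2$ are called *precise*. For a number $L\ge2$ to be fixed below, let $w_{bi}=L^{\ell(b,i)}$, where
$$
\ell(b,i)=\begin{cases}i+d_1\,(b\bmod R),&i\le d_1,\\ Rd_1+1,&i>d_1.\end{cases}
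$$
Write $w_*=L^{Rd_1+1}$ and $\eta=\kappa/w_*$. Let the vectors $\mathbf u_b$ and $\mathbf e_{bi}$ form an orthonormal system, and let $\bar{\mathbf u}=B^{-1}\sum_b\mathbf u_b$. Column $(b,i)$ of $A_0$ is
$$
\mathbf u_b-(1-\eta)\bar{\mathbf u}+\mathbf e_{bi}/w_{bi},
$$
and $\mathbf a_0=\sqrt B\,\bar{\mathbf u}$.

The remaining $q-Bd$ columns are further orthonormal vectors, so $D=q+B$. They add a separate term to $H_{A_0,\lambda}$ and do not affect $\mathbf a_0^\top A_0\theta$. We may therefore ignore them in Steps 2–4.

Put $z_{b0}=\mathbf u_b^\top Z$ and $z_{bi}=\mathbf e_{bi}^\top Z$. For $\theta\in\mathbb R^q$, put
$$
t_b=\sum_i\theta_{bi},\qquad\bar t=B^{-1}\sum_bt_b,\qquad\tau=(1-\eta)\bar t.
$$
The coordinate of $A_0\theta$ along $\mathbf u_b$ is $t_b-\tau$. It follows that
$$
\mathbf a_0^\top A_0\theta=\eta\sqrt B\,\bar t,\qquad w_*^{-2}\|\theta\|^2\le\|A_0\theta\|^2\le(d+1)\|\theta\|^2 . \tag{4}
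$$
Let $K_b=\{i:\theta_{bi}\ne0\}$. Then $H_{A_0,\lambda}(\theta)=\sum_b\sum_{i\ge1}z_{bi}^2-\sum_b\Gamma_b(\theta)$, where the gain in group $b$ is
$$
\Gamma_b(\theta)=\sum_{i\in K_b}\Big\{z_{bi}^2-\Big(z_{bi}-\frac{\theta_{bi}}{w_{bi}}\Big)^2-\lambda\Big\}-(z_{b0}+\tau-t_b)^2 .
$$

Let $Z_b^+$, $Z_b^*$ and $Y_b$ be the variables of Lemma 3, computed from the precise coordinates $(z_{bi})_{i>d_1}$. Define also
$$
T_b=\sum_{i=1}^{d_1}(z_{bi}^2-\lambda)_+,\qquad\zeta_b=1+\sum_{i=0}^d|z_{bi}|,\qquad\mathrm{err}_b=8\sqrt{\lambda/L}\;\zeta_b^3 .
$$
The law of $\zeta_b$ depends only on $\lambda$. We fix $L=L(\lambda)$ so large that $\mathbb E\,\mathrm{err}_b^2\le\kappa^2$. The claims on the rank and the condition number now follow from (4).

The variable $T_b$ is at least the number of coarse $i$ with $z_{bi}^2\ge\lambda+1$. This number is binomial with mean $d_1p_0\ge2\lambda/\kappa$. Chebyshev's inequality gives $\mathbb P(T_b<\lambda)\le4/(d_1p_0)\le\kappa$, and so
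$$
\mathbb E(\lambda-T_b)_+\le\kappa\lambda. \tag{5}
$$

**Step 2. The gain when the component along $\mathbf a_0$ is small.** Suppose that
$$
(\mathbf a_0^\top A_0\theta)^2\le\kappa^4\lambda B. \tag{6}
$$
By (4), $|\tau|\le|\bar t|\le\kappa\sqrt\lambda\,w_*$. Fix a group and drop the index $b$. If $K=\emptyset$, then $\Gamma\le0\le T-\lambda+(\lambda-T)_+$.

Assume now that $K\ne\emptyset$. We have the identity
$$
\sum_{i\in K}w_i\Big(z_i-\frac{\theta_i}{w_i}\Big)-(z_0+\tau-t)=\sum_{i\in K}w_iz_i-z_0-\tau .
$$
The Cauchy–Schwarz inequality therefore gives
$$
\Gamma\le\sum_{i\in K}(z_i^2-\lambda)-Q,\qquad Q=\frac{(\sum_{i\in K}w_iz_i-z_0-\tau)^2}{1+\sum_{i\in K}w_i^2}.
$$

Let $w=\max_{i\in K}w_i$, $K'=\{i\in K:w_i=w\}$ and $k=|K'|$, and let $\bar z$ be the mean of the $z_i$ over $K'$. The set $K'$ consists either of precise columns or of a single coarse column. The set $K\setminus K'$ contains only coarse columns. Put
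$$
s=\tau/w,\qquad v=\Big(\sum_{i\in K}w_iz_i-z_0\Big)\Big/w.
$$
The number $1$ and the weights in $K\setminus K'$ are distinct powers of $L$, each at most $w/L$. Therefore
$$
|v|\le\zeta,\qquad|v-k\bar z|\le\zeta/L,\qquad Q=\frac{(v-s)^2}{k+\rho}\quad\text{with }0\le\rho\le1/L .
$$
Since $v^2/(k+\rho)\ge v^2/k-\zeta^2/L\ge k\bar z^2-3\zeta^2/L$, we obtain
$$
Q\ge k\bar z^2-3\zeta^2/L-\omega,\qquad\omega=(2|s||v|-s^2)_+/k .
$$
Moreover,
$$
\sum_{i\in K}(z_i^2-\lambda)-k\bar z^2=\sum_{i\in K\setminus K'}(z_i^2-\lambda)+\Big\{\sum_{i\in K'}(z_i-\bar z)^2-\lambda(k-1)\Big\}-\lambda\le T+Y-\lambda .
$$
Here we used that the term in braces vanishes when $k=1$, and that $Y\ge0$. Thus
$$
\Gamma\le T+Y-\lambda+3\zeta^2/L+\omega.
$$

We bound $\omega$ in four cases.

1. If $K'$ consists of precise columns, then $|s|\le\kappa\sqrt\lambda$, and $\omega\le2\kappa\sqrt\lambda\,(Z^*+\zeta/L)$.
2. If $K'=\{i\}$ is coarse and $|s|\le L^{-1/2}$, then $\omega\le2\zeta/\sqrt L$.
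3. If $K'=\{i\}$ is coarse and $|s|\ge L^{1/2}$, then $\omega\le v^2\,\mathbb 1\{2|v|>\sqrt L\}\le2\zeta^3/\sqrt L$.
4. If $K'=\{i\}$ is coarse and $L^{-1/2}<|s|<L^{1/2}$, then $\omega\le v^2\le z_i^2+3\zeta^2/L$.

Case 4 requires $\big|\ell(b,i)-\log_L|\tau|\big|<1/2$. As $\tau$ is common to all groups, this allows at most one value of $\ell(b,i)$. Summing over the groups, every $\theta$ satisfying (6) has
$$
\sum_b\Gamma_b(\theta)\le\sum_b\big\{T_b-\lambda+(\lambda-T_b)_++Y_b+2\kappa\sqrt\lambda\,Z_b^*+\mathrm{err}_b\big\}+\Omega, \tag{7}
$$
where
$$
\Omega=\max_{1\le\ell\le Rd_1}\ \sum_{(b,i):\,\ell(b,i)=\ell}z_{bi}^2.
$$

**Step 3. A better fit.** Define $\theta^\circ$ as follows. For a coarse column, let $\theta^\circ_{bi}=w_{bi}z_{bi}\,\mathbb 1\{z_{bi}^2>\lambda\}$. Among the precise columns of group $b$, use only one with $z_{bi}=Z_b^+$, and choose its coefficient so that $t_b=mw_*+z_{b0}$.

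The coarse columns contribute $T_b$ to the gain. The chosen precise column has $\theta^\circ_{bi}/w_*=m+\rho_b$ with $|\rho_b|\le\zeta_b/L$. Since $0\le m\le2\sqrt\lambda$, it contributes at least
$$
2(m+\rho_b)Z_b^+-(m+\rho_b)^2-\lambda\ \ge\ 2mZ_b^+-m^2-\lambda-\mathrm{err}_b .
$$
Finally, with $\bar z_0=B^{-1}\sum_bz_{b0}$,
$$
z_{b0}+\tau-t_b=(1-\eta)(mw_*+\bar z_0)-mw_*=-\kappa m+(1-\eta)\bar z_0 .
$$
The squares of these terms sum to at most $2\kappa^2m^2B+2B\bar z_0^2\le8\kappa\lambda B+2(\mathbf a_0^\top Z)^2$. Hence
$$
\sum_b\Gamma_b(\theta^\circ)\ge\sum_b\big\{T_b-\lambda+2mZ_b^+-m^2-\mathrm{err}_b\big\}-8\kappa\lambda B-2(\mathbf a_0^\top Z)^2 . \tag{8}
$$

**Step 4. Comparison.** By (7) and (8), every $\theta$ satisfying (6) has
$$
H_{A_0,\lambda}(\theta)-H_{A_0,\lambda}(\theta^\circ)\ge\sum_b\Delta_b-8\kappa\lambda B-\Omega-2(\mathbf a_0^\top Z)^2, \tag{9}
$$
where
$$
\Delta_b=2mZ_b^+-m^2-Y_b-(\lambda-T_b)_+-2\kappa\sqrt\lambda\,Z_b^*-2\,\mathrm{err}_b .
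$$
The right-hand side of (9) does not depend on $\theta$, and the $\Delta_b$ are i.i.d. By Lemma 3 and (5),
$$
\mathbb E\Delta_b\ge c_1\lambda-\kappa\lambda-4\kappa\lambda-2\kappa\ge12\kappa\lambda,\qquad\mathbb E\Delta_b^2\le C\lambda^2 .
$$
By the inequalities of Chebyshev and Markov, with probability at least $1-C/B$ we have $\sum_b\Delta_b\ge11\kappa\lambda B$ and $2(\mathbf a_0^\top Z)^2\le\kappa\lambda B$.

Each sum in $\Omega$ is chi-squared with at most $B/R+1$ degrees of freedom, and $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$. Using $R\ge2/\kappa$, $Rd_1\le Ce^\lambda$ and (3),
$$
\mathbb P(\Omega>\kappa\lambda B)\le Rd_1\,2^{(B/R+1)/2}e^{-\kappa\lambda B/4}\le Ce^{\lambda(1-\kappa B/8)}\le Ce^{-\kappa B/8}\le C/B .
$$
Thus the right-hand side of (9) is at least $\kappa\lambda B$ with probability at least $1-C/B$. Since $\lambda B\ge c\nu$, the proposition follows for a small enough $c_0$. ∎

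### B.4. Proof of Theorem 2

(i) The bound $\mathcal I\le q$ follows from $|\mathbf a^\top P_{\widehat J}Z|\le\|Z\|$. Lemma 1(a) and (b) give $\mathcal I\le4+36\lambda\nu$.

(ii) Take $A_0$ and $\mathbf a_0$ from Proposition 2. After a rotation, we may assume that $\mathbf a_0$ is the first coordinate vector of $\mathbb R^D$. Define $\mathsf P_{q,\lambda}$ as follows.

- The indicator $r$ is Bernoulli with mean $1/2$.
- Given $r=1$, the vector $\boldsymbol\xi$ is uniform on $[-\sqrt3,\sqrt3]^D$. Given $r=0$, it has density $1+\xi_1/\sqrt3$ with respect to this uniform law.
- The covariates are $\mathbf x=A_0^\top\boldsymbol\xi$, and $y=\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(\boldsymbol\xi,r)$.

Given $r$, the coordinates of $\boldsymbol\xi$ are independent, and
$$
\mathbb E[\boldsymbol\xi\mid r=1]=0,\qquad\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top\mid r=1]=I,\qquad\mathbb E[\boldsymbol\xi\mid r=0]=\mathbf a_0/\sqrt3 . \tag{10}
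$$
We have $\mathbb P(r=1\mid\boldsymbol\xi)=1/(2+\xi_1/\sqrt3)\ge1/3$, and hence $p(\mathbf x)\ge1/3$. The vector $\mathbf x$ is bounded, and it has a density because $A_0$ has rank $q$. The covariance matrix of $\boldsymbol\xi$ is $\mathrm{diag}(11/12,1,\dots,1)$. Together with the bound on the condition number of $A_0$, this proves (a).

Let the columns of $O$ be an orthonormal basis of the column space of $A_0$. By (10), we may take $\boldsymbol\psi=\sqrt2\,O^\top\boldsymbol\xi$, which is a linear function of $\mathbf x$. In (1), this gives
$$
A=O^\top A_0/\sqrt2,\qquad\mathbf g=\mathbb E[(1-r)\boldsymbol\psi]=O^\top\mathbf a_0/\sqrt6 .
$$
Note that $\mathbf g\neq0$ by (4). Since $M(\emptyset)=1/2$ and $\|\mathbf g\|^2\le1/6$, statement (b) follows.

Let $Z\sim\mathcal N(0,I_D)$, and let $\widehat\theta$ minimize $H_{A_0,\lambda}$. Use $O^\top Z$ as the normal vector in Theorem 1. The limit law there becomes
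$$
\sigma\sqrt{2-\pi}\,Z_0+\frac\sigma{\sqrt6}\,\mathbf a_0^\top A_0\widehat\theta, \tag{11}
$$
and $\mathcal I=\mathbb E(\mathbf a_0^\top A_0\widehat\theta)^2/\|O^\top\mathbf a_0\|^2$. By Proposition 2, $(\mathbf a_0^\top A_0\widehat\theta)^2>c_0\nu$ with probability at least $1-C\lambda/\nu$. This probability is at least $1/2$ when $\nu/\lambda$ is large enough, which proves (c). ∎

### B.5. Proof of Corollary 1

Under $\mathsf P_{q,2}$, Theorem 2(ii)(b) gives $n\widehat V(\widehat\alpha)\le3\sigma^2$ with probability tending to one. By (11) and the portmanteau theorem, the upper limit of the coverage is at most
$$
\mathbb P\big\{|\sqrt{2-\pi}\,Z_0+\mathbf a_0^\top A_0\widehat\theta/\sqrt6|\le\sqrt3\,t\big\}.
$$
Here $\nu=q/(e\sqrt2)$. Let $t\le c\sqrt q$ with $c$ small. The event above then requires either $(\mathbf a_0^\top A_0\widehat\theta)^2\le c_0\nu$ or $|Z_0|\ge c\sqrt q$. Each has probability at most $C/q$.

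For the converse, (2) shows that the studentized errors of the correct models converge jointly to linear forms in $(Z_0,Z)$ with unit coefficient vectors. All these forms are bounded by $\|(Z_0,Z)\|$, and $\widehat\alpha$ is correct with probability tending to one. ∎

### B.6. Proof of Theorem 3

**Proof of (i).** Condition on the covariates, the sample and the response indicators, and put $Z=(\epsilon_k/\sigma)_{k\in S_r}$. Let $A$ be the $n_r\times q$ matrix of residuals of the irrelevant covariates after regression on the true model, among respondents.

By the rank assumption, there is $\mathbf h\in\mathbb R^{n_r}$ with $\sum_{S_r}h_k(1,\mathbf x_k^\top)=\sum_{S_m}(1,\mathbf x_k^\top)$. Let $P_\star$ be the hat matrix of the true model. For $\alpha=\alpha^\star\cup J$,
$$
n(\widehat\mu_\alpha-\widehat\mu_\pi)=\sigma\,\mathbf h^\top(P_\star+P_J)Z-\sum_{k\in S_m}\epsilon_k .
$$
Let $\mathbf g$ be the projection of $\mathbf h/n$ onto the column space of $A$. Then
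$$
\widehat\mu_\alpha-\widehat\mu_{\alpha^\star}=\sigma\,\mathbf g^\top P_JZ,\qquad\mathcal L_n(\alpha_F)-\mathcal L_n(\alpha^\star)=\sigma^2\|\mathbf g\|^2 .
$$
We may assume that $\mathbf g\ne0$, and we put $\mathbf a=\mathbf g/\|\mathbf g\|$.

If $\widehat\alpha=\alpha^\star\cup\widehat J$ is correct, Lemma 2 shows that $\widehat J$ maximizes $\|P_JZ\|^2-\widehat\lambda|J|$, where $\widehat\lambda\ge\lambda\,\mathrm{RSS}(\alpha_F)/(n_r\sigma^2)$. Now $\mathrm{RSS}(\alpha_F)/\sigma^2\sim\chi^2_{n_r-p-1}$, and $\mathbb P(\chi_j^2<j-2\sqrt{jt})\le e^{-t}$ (Laurent and Massart, 2000). So, with probability at least $1-e^{-t}$,
$$
\widehat\lambda\ge\lambda\big\{1-(p+1)/n_r-2\sqrt{t/n_r}\big\}\ge\lambda-\tfrac12 .
$$
By the normal tail bound and Lemma 1(a), outside a further event of probability at most $2e^{-t}$,
$$
(\mathbf a^\top Z)^2\le2t,\qquad G((I-\mathbf a\mathbf a^\top)A)\le18\lambda\nu+6t.
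$$
Lemma 1(b) then gives $(\mathbf a^\top P_{\widehat J}Z)^2\le36\lambda\nu+20t$.

**Proof of (ii).** *Step 1. The sample design matrix.* Let $\bar{\boldsymbol\xi}_r$ and $\bar{\boldsymbol\xi}_m$ be the means of the $\boldsymbol\xi_k$ over $S_r$ and $S_m$. Let $\Xi$ be the matrix with rows $(\boldsymbol\xi_k-\bar{\boldsymbol\xi}_r)^\top$, $k\in S_r$, and let $\widehat\Sigma=\Xi^\top\Xi/n_r$.

We use Theorem 4.6.1 of Vershynin (2018). It states that the second-moment matrix of $j$ independent, centered, isotropic vectors in $\mathbb R^D$, with sub-Gaussian norms at most $K$, is within $K^2\max(u,u^2)$ of $I$ in operator norm with probability at least $1-2e^{-t^2}$, where $u=C(\sqrt D+t)/\sqrt j$. Given the response indicators, it applies to the respondents with an absolute $K$, since their coordinates are independent and bounded by $\sqrt3$. We take $t=\sqrt q$.

Given the response indicators, $\|\bar{\boldsymbol\xi}_r\|^2$ is a sum of $D$ independent terms. Its mean is at most $CD/n_r$ and its variance at most $CD/n_r^2$. The same holds for $\|\bar{\boldsymbol\xi}_m-\mathbf a_0/\sqrt3\|^2$ with $n_m$ in place of $n_r$. We apply Chebyshev's inequality to these two variables and to $n_r$. With probability at least $1-C/q$,
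$$
\Big|\frac{n_r}n-\frac12\Big|\le\delta,\qquad\|\widehat\Sigma^{1/2}-I\|_{op}\le\delta,\qquad\Big\|\bar{\boldsymbol\xi}_m-\bar{\boldsymbol\xi}_r-\frac{\mathbf a_0}{\sqrt3}\Big\|\le\delta, \tag{12}
$$
where $\delta=C\sqrt{q/n}$. By enlarging the constant in the hypothesis $n\ge C\lambda^4q$, we can make $\delta\lambda^2$ smaller than any given absolute constant. From now on, condition on the sample, the response indicators and the $\boldsymbol\xi_k$, and assume (12).

*Step 2. Reduction to the Gaussian problem.* Write $\Xi=\sqrt{n_r}\,W\widehat\Sigma^{1/2}$. The columns of $W$ are orthonormal and orthogonal to the constant vector, so $Z=W^\top(\epsilon_k/\sigma)_{k\in S_r}\sim\mathcal N(0,I_D)$. Put $\widetilde A=\widehat\Sigma^{1/2}A_0$.

Consider a fit with slope vector $\sigma\theta/\sqrt{n_r}$ and the optimal intercept. Its residual sum of squares is $\sigma^2\|Z-\widetilde A\theta\|^2$ plus a term free of $\theta$. If $\widehat\theta_\alpha$ denotes the least-squares value of $\theta$ in model $\alpha$, and $\bar y_r$ the respondent mean, then
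$$
\widehat\mu_\alpha=\bar y_r+\frac{n_m}n\,\frac\sigma{\sqrt{n_r}}\,(\bar{\boldsymbol\xi}_m-\bar{\boldsymbol\xi}_r)^\top A_0\widehat\theta_\alpha . \tag{13}
$$

The differences $\bar y_r-\mu$ and $\bar y_r-\widehat\mu_\pi$ are linear forms in the errors with constant coefficients on $S_r$, so they are independent of $Z$. Their variances are $\sigma^2(1/n_r-1/N)$ and $\sigma^2(1/n_r-1/n)$. For a fixed $\alpha$, the vector $\widetilde A\widehat\theta_\alpha$ is an orthogonal projection of $Z$. Therefore
$$
\mathcal L_n(\alpha)\le\mathbb E_m(\widehat\mu_\alpha-\mu)^2\le\frac{\sigma^2}{n_r}\Big\{1+\frac{n_m^2}{n^2}\big\|\widehat\Sigma^{-1/2}(\bar{\boldsymbol\xi}_m-\bar{\boldsymbol\xi}_r)\big\|^2\Big\}\le\Big(\frac{13}6+C\delta\Big)\frac{\sigma^2}n .
$$
This proves the first claim.

*Step 3. The selected fit nearly minimizes $H_{A_0,\lambda}$.* By Lemma 2, $\widehat\theta=\widehat\theta_{\widehat\alpha}$ minimizes $H_{\widetilde A,\widehat\lambda}$. The variable $\mathrm{RSS}(\widehat\alpha)/\sigma^2$ lies between a $\chi^2_{n_r-q-1}$ variable and a $\chi^2_{n_r-1}$ variable. By Chebyshev's inequality, with probability at least $1-C/q$,
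$$
|\widehat\lambda-\lambda|\le C\delta\lambda\le1/4 .
$$
This also holds for BIC when $\lambda=\log(n/2)$, because $|\log n_r-\lambda|\le C\delta$.

By Lemma 1(a), with probability at least $1-3e^{-\lambda\nu}$, each of $G(A_0)$, $G(\widetilde A)$ and $G(\widetilde A-A_0)$ is at most $24\lambda\nu$. Let $\theta'$ minimize $H_{A_0,\lambda}$. By Lemma 1(c) and (12), both $\theta=\widehat\theta$ and $\theta=\theta'$ satisfy
$$
\|\theta\|_0\le C\lambda\nu,\qquad\|A_0\theta\|^2\le C\lambda^2\nu . \tag{14}
$$
For these two vectors, project $Z$ onto the span of the columns of $\widetilde A-A_0$ in the support of $\theta$. The definition of $G$ gives
$$
|Z^\top(\widetilde A-A_0)\theta|\le\big\{G(\widetilde A-A_0)+\lambda\|\theta\|_0\big\}^{1/2}\,\delta\|A_0\theta\|\le C\delta\lambda^2\nu .
$$
The differences $\big|\|\widetilde A\theta\|^2-\|A_0\theta\|^2\big|$ and $|\widehat\lambda-\lambda|\,\|\theta\|_0$ obey the same bound. So $H_{\widetilde A,\widehat\lambda}$ and $H_{A_0,\lambda}$ differ by at most $C\delta\lambda^2\nu$ at $\widehat\theta$ and at $\theta'$. Consequently,
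$$
H_{A_0,\lambda}(\widehat\theta)\le\min H_{A_0,\lambda}+C\delta\lambda^2\nu<\min H_{A_0,\lambda}+c_0\nu .
$$

*Step 4. Conclusion.* On the event of Proposition 2, we obtain $(\mathbf a_0^\top A_0\widehat\theta)^2>c_0\nu$. By (12) and (14),
$$
|(\bar{\boldsymbol\xi}_m-\bar{\boldsymbol\xi}_r)^\top A_0\widehat\theta|\ge\sqrt{c_0\nu/3}-C\delta\lambda\sqrt\nu\ge c\sqrt\nu .
$$
For $\alpha=\widehat\alpha$, the last term of (13) is thus at least $c\sigma\sqrt{\nu/n}$ in absolute value. By Chebyshev's inequality, $|\bar y_r-\mu|$ exceeds half of this bound with probability at most $C/\nu$. Since $\nu\le q$, the exceptional probabilities add up to at most $C\lambda/\nu$. ∎

## Appendix C. Technical lemmas

Part (a) of the first lemma is the usual exponential union bound over models, as in Foster and George (1994) and Birgé and Massart (2001).

**Lemma 1.** *Let $A$ be any nonrandom matrix with $q$ columns.*

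*(a) We have $\mathbb E\,G(A)\le18\lambda\nu$ and $\mathbb P\{G(A)>18\lambda\nu+6t\}\le e^{-t}$ for $t\ge0$.*

*Let $\theta$ minimize $H_{A,l}$, where $l$ may be random.*

*(b) If $l\ge\lambda-\frac12$ and $\|\mathbf a\|=1$, then $(\mathbf a^\top A\theta)^2\le4(\mathbf a^\top Z)^2+2\,G((I-\mathbf a\mathbf a^\top)A)$.*

*(c) If $l\ge\lambda-\frac14$, then $\|\theta\|_0\le4G(A)$ and $\|A\theta\|^2\le4\lambda G(A)$.*

*Proof.* (a) Put $l_0=\lambda-\frac12$ and $s=(l_0-1)/(2l_0)\ge1/6$. The variable $\|P_JZ\|^2$ is chi-squared with at most $|J|$ degrees of freedom, so $\mathbb Ee^{s\|P_JZ\|^2}\le l_0^{|J|/2}$. Summing over $J$,
$$
\mathbb Ee^{G(A)/6}\le\mathbb Ee^{sG(A)}\le\big(1+\sqrt{l_0}\,e^{-(l_0-1)/2}\big)^q\le\exp\big(e^{3/4}q\sqrt\lambda\,e^{-\lambda/2}\big)\le e^{3\lambda\nu}.
$$
The inequalities of Jensen and Markov give the two claims.

(b) Put $u=\mathbf a^\top A\theta$ and $A_\perp=(I-\mathbf a\mathbf a^\top)A$. Comparing $\theta$ with $0$,
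$$
0\le2Z^\top A\theta-\|A\theta\|^2-l\|\theta\|_0\le2(\mathbf a^\top Z)u-u^2+G(A_\perp).
$$
It remains to use $2(\mathbf a^\top Z)u\le u^2/2+2(\mathbf a^\top Z)^2$.

(c) Let $J$ be the support of $\theta$. Then $A\theta=P_JZ$, and
$$
l|J|\le\|P_JZ\|^2\le G(A)+(\lambda-\tfrac12)|J|.
$$
Both bounds follow. ∎

**Lemma 2.** *If all residual sums of squares are positive, then $\widehat\alpha$ also minimizes $\mathrm{RSS}(\alpha)/\sigma^2+\widehat\lambda|\alpha|$ over $\mathcal A$, where $\widehat\lambda=\lambda\,\mathrm{RSS}(\widehat\alpha)/(n_r\sigma^2)$.*

*Proof.* Since $\log u\le u-1$,
$$
0\le\mathcal C_\lambda(\alpha)-\mathcal C_\lambda(\widehat\alpha)\le n_r\,\frac{\mathrm{RSS}(\alpha)-\mathrm{RSS}(\widehat\alpha)}{\mathrm{RSS}(\widehat\alpha)}+\lambda(|\alpha|-|\widehat\alpha|).
$$
Multiply by $\mathrm{RSS}(\widehat\alpha)/(n_r\sigma^2)$. ∎

**Lemma 3.** *There is an absolute constant $c_1\in(0,1)$ such that, for each $\lambda\ge2$, some integer $d_2\in[2,2e^{\lambda/4}]$ has the following property. For independent standard normal variables $z_1,\dots,z_{d_2}$, put*
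$$
Z^+=\max_iz_i,\qquad Z^*=\max_i|z_i|,\qquad m=\mathbb EZ^+,\qquad
Y=\max_{K\ne\emptyset}\Big\{\sum_{i\in K}(z_i-\bar z_K)^2-\lambda(|K|-1)\Big\},
$$
*where $\bar z_K$ is the mean over $K$. Then $Y\ge0$, $\mathbb EY^2\le12$, $\mathbb E(Z^*)^2\le4\lambda$, $0\le m\le2\sqrt\lambda$, and*
$$
m^2-\mathbb EY\ge c_1\lambda .
$$

*Proof.* Singletons give $Y\ge0$. We use repeatedly that $\mathbb P(z_1^2>u)\le e^{-u/2}$. For any $d_2$ in the stated range, a union bound gives $\mathbb E(Z^*)^2\le2\log d_2+2\le4\lambda$, and the bound on $m$ follows.

First take $d_2=2$. Then $m^2=1/\pi>0.318$, where $\pi$ here denotes the circle constant. Also $Y=((z_1-z_2)^2/2-\lambda)_+$, so $\mathbb EY^2\le3$ and
$$
\mathbb EY\le\mathbb E(\chi_1^2-2)_+=\frac2{e\sqrt\pi}-\mathrm{erfc}(1)<0.258 .
$$
Hence $m^2-\mathbb EY\ge0.06$ for every $\lambda\ge2$.

Next take $d_2=\lfloor e^{\lambda/4}\rfloor$ with $\lambda$ large. Since $|K|-1\ge|K|/2$ for $|K|\ge2$, we have $Y\le\sum_i(z_i^2-\lambda/2)_+$. Each term has mean at most $2e^{-\lambda/4}$ and second moment at most $8e^{-\lambda/4}$. Thus $\mathbb EY\le2$ and $\mathbb EY^2\le12$. As $\lambda\to\infty$, we have $m^2\sim2\log d_2\sim\lambda/2$. So there is an absolute $\lambda_0\ge4$ such that $m^2-\mathbb EY\ge\lambda/4$ for $\lambda\ge\lambda_0$.

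Use the first choice for $\lambda<\lambda_0$ and the second otherwise, and set $c_1=0.06/\lambda_0$. ∎
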